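\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A short proof of the global convergence of the inexact semi-smooth Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the global $Q$-linear convergence theorems of Bello Cruz, Ferreira and Prudente for the inexact semi-smooth Newton method applied to $Ax-|x|=b$, with their tolerances and rates. The proof evaluates one elementary inequality at two points. At the zero of the Newton model it shows that the equation has a solution, and at that solution it gives the rate and uniqueness. The same inequality shows that the method also converges under a larger tolerance, which does not involve the condition number of $A$.

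\medskip

\noindent{\bf Keywords:} Absolute value equation, inexact Newton method, global $Q$-linear convergence, unique solvability.

\medskip

\noindent{\bf Mathematics Subject Classification (2020):} Primary 90C33; Secondary 65H10.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for $x\in\R^n$ such that
\begin{equation}\label{eq:ave}
Ax-|x|=b.
\end{equation}
Much of its interest comes from its equivalence with the linear complementarity problem. Mangasarian and Meyer \cite{MM} used this equivalence to prove that \eqref{eq:ave} is uniquely solvable when $\|A^{-1}\|_2<1$; see \cite{Survey} for later theory and algorithms.

Mangasarian \cite{M} proved that the semi-smooth Newton method for \eqref{eq:ave} converges globally when $\|A^{-1}\|_2<1/4$. Bello Cruz, Ferreira and Prudente \cite{BFP} replaced $1/4$ by $1/3$ and allowed the linear systems to be solved up to a relative residual, in the manner of \cite{DES}. Their proof has three independent ingredients. The solution is supplied by the theorem of \cite{MM}. The rate is obtained for a family of iteration maps, by expanding both the new error and the old residual in terms of a Taylor remainder. The Newton matrices are controlled by Banach's perturbation lemma. Yu, Chen and Han \cite{YCH} follow this plan for inexact splitting methods, taking solvability as a hypothesis. The theorem of \cite{MM} can be traded for the contraction mapping principle, as is done for a related system in \cite{BBFN}. For the exact method, Guo \cite{Guo} gives a short computation of the error, and Griewank, Bernt, Radons and Streubel \cite[Proposition~5.1]{GBRS} obtain the decrease of the error and of the residual from Clarke's mean value theorem. Both of these arguments start from a given solution.

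In this note we prove Theorems~1 and~2 of \cite{BFP} from a single inequality, which compares the equation with its Newton model and is checked by looking at signs. The main simplification is that solvability needs no separate theory: the inequality that gives the rate also shows that the best of the finitely many possible exact Newton iterates is a solution. In addition, once the stopping test is written as an inequality between two values of one affine map, the rate is a direct application of the triangle inequality. We use no complementarity theory, fixed point theorem, perturbation lemma or nonsmooth calculus.

Notation is fixed in the next subsection. Section~\ref{sec:method} describes the method and proves the two theorems, followed by a consequence for the tolerance and an example on the choice of norm. Section~\ref{sec:final} contains some closing comments.

\subsection{Preliminaries}

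We write $x^i$ for the components of $x\in\R^n$ and reserve subscripts for iterates. The vectors $|x|$ and $\sgn(x)$ are formed componentwise, with $\sgn(0)=0$. We put $D(x):=\diag(\sgn(x))$. Thus $D(x)x=|x|$, and $D$ takes only finitely many values.

Throughout, $\|\cdot\|$ is any \emph{monotone} norm, that is,
\[
|u^i|\le|v^i|\quad\text{for all } i\qquad\Longrightarrow\qquad\|u\|\le\|v\|,
\]
and matrices carry the induced norm. All $p$-norms, $1\le p\le\infty$, are monotone.

Monotonicity is the same as the property $\|D(x)\|\le1$ for all $x$, which is used without comment in \cite{BFP}. It clearly implies that property. The converse holds because a vector $u$ as above is a convex combination of the vectors $(\pm v^1,\dots,\pm v^n)$. Example~\ref{ex:norm} shows that the theorems can fail if the norm is unrestricted.

\section{Inexact Semi-smooth Newton Method}\label{sec:method}

Let $F(x):=Ax-|x|-b$. Freezing the signs at a point $x$ gives the \emph{Newton model} of $F$ at $x$, which is the affine map
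\[
L_x(z):=M_xz-b,\qquad\text{where}\quad M_x:=A-D(x).
\]
It satisfies $L_x(x)=F(x)$. The exact method of \cite{M} takes $x_{k+1}$ to be the zero of $L_{x_k}$. The \emph{inexact method} of \cite{BFP}, with tolerance $\theta\ge0$, accepts any $x_{k+1}$ with $\|[A-D(x_k)]x_{k+1}-b\|\le\theta\|F(x_k)\|$. In terms of the model, this test is
\begin{equation}\label{eq:test}
\|L_{x_k}(x_{k+1})\|\le\theta\,\|L_{x_k}(x_k)\|,\qquad k=0,1,\ldots.
\end{equation}

\subsection{Convergence Analysis}

We need one auxiliary fact.

\begin{lemma}\label{le:sign}
For all $x,z\in\R^n$ we have $\|L_x(z)-F(z)\|\le2\|x-z\|$.
\end{lemma}

\begin{proof}
The $i$-th component of $L_x(z)-F(z)$ is $|z^i|-\sgn(x^i)z^i$. If $x^iz^i>0$, it is zero. Otherwise its modulus is at most $2|z^i|\le2|x^i-z^i|$. Now use the monotonicity of the norm.
\end{proof}

The first main result is \cite[Theorem~1]{BFP}. To prove it we take $z$ in the lemma to be first a zero of $L_x$, and then a zero of $F$.

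\begin{theorem}\label{th:one}
Let $\theta\ge0$ and suppose that every $M_x=A-D(x)$ is invertible. Then the iteration \eqref{eq:test} is well defined from every $x_0\in\R^n$. If
\begin{equation}\label{eq:half}
\|M_x^{-1}\|<\frac12\qquad\text{for all }x\in\R^n,
\end{equation}
then \eqref{eq:ave} has exactly one solution $x_*$. If, in addition,
\begin{equation}\label{eq:theta1}
\theta<\frac{1-2\|M_x^{-1}\|}{\|M_x^{-1}\|\,(\|M_x\|+2)}\qquad\text{for all }x\in\R^n,
\end{equation}
then every sequence satisfying \eqref{eq:test} converges $Q$-linearly to $x_*$, and
\begin{equation}\label{eq:rate1}
\|x_{k+1}-x_*\|\le q(x_k)\,\|x_k-x_*\|,\qquad q(x):=\|M_x^{-1}\|\big[\theta(\|M_x\|+2)+2\big].
\end{equation}
\end{theorem}

\begin{proof}
The point $M_{x_k}^{-1}b$ passes the test \eqref{eq:test}, so the iteration is well defined. Assume \eqref{eq:half}.

\emph{The zero of the model.} Among the finitely many points $M_u^{-1}b$, $u\in\R^n$, let $x$ be one at which $\|F\|$ is smallest. The zero $z=M_x^{-1}b$ of $L_x$ is also one of these points, and $x-z=M_x^{-1}F(x)$. By minimality and Lemma~\ref{le:sign},
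\[
\|F(x)\|\le\|F(z)\|\le2\|x-z\|\le2\|M_x^{-1}\|\,\|F(x)\|.
\]
By \eqref{eq:half} this forces $F(x)=0$. Call this solution $x_*$.

\emph{The zero of $F$.} Now let $x,y$ be any points with $\|L_x(y)\|\le\theta\|L_x(x)\|$. With $w:=L_x(x_*)$, this inequality reads
\[
\|M_x(y-x_*)+w\|\le\theta\,\|M_x(x-x_*)+w\|.
\]
Lemma~\ref{le:sign} gives $\|w\|\le2\|x-x_*\|$. Hence, by the triangle inequality,
\begin{equation}\label{eq:step}
\|y-x_*\|\le\|M_x^{-1}\|\big[\theta\|M_x\|\,\|x-x_*\|+(1+\theta)\|w\|\big]\le q(x)\,\|x-x_*\|,
\end{equation}
which proves \eqref{eq:rate1}. If $x$ is any solution, then \eqref{eq:step} applies with $y=x$ and $\theta=0$, and \eqref{eq:half} gives $x=x_*$. Finally, \eqref{eq:theta1} says that $q(x)<1$ for all $x$. Since $q$ takes finitely many values, $\max q<1$ and the convergence is $Q$-linear.
\end{proof}

\begin{remark}
The inequality of Lemma~\ref{le:sign} is not new in itself. At $z=x_*$ it is equivalent to the remainder bound inside the proof of \cite[Lemma~3]{BFP}, and the closed form $w=|x_*|-D(x)x_*$ is used for the exact method in \cite[Proposition~8]{Guo}. That an exact step reduces the residual is known from \cite{GBRS}, and descent over a finite set is the familiar termination argument of pivoting methods. Our contribution is to combine these ideas so that the lemma alone proves the whole theorem.
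\end{remark}

The second main result, \cite[Theorem~2]{BFP}, is a special case of the first.

\begin{theorem}\label{th:two}
Let $A$ be invertible with $\alpha:=\|A^{-1}\|<1/3$. Then \eqref{eq:ave} has exactly one solution $x_*$, and the iteration \eqref{eq:test} is well defined for all $x_0\in\R^n$ and $\theta\ge0$. If
\begin{equation}\label{eq:theta2}
0\le\theta<\frac{1-3\alpha}{\alpha(\|A\|+3)},
\end{equation}
then every sequence satisfying \eqref{eq:test} converges $Q$-linearly to $x_*$, and
\begin{equation}\label{eq:rate2}
\|x_{k+1}-x_*\|\le\frac{\alpha}{1-\alpha}\big[\theta(\|A\|+3)+2\big]\,\|x_k-x_*\|,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

\begin{proof}
For all $x$ and $v$ we have $\|v\|\le\alpha\|Av\|\le\alpha\|M_xv\|+\alpha\|v\|$. So $M_x$ is injective, hence invertible, and $\|M_x^{-1}\|\le\alpha/(1-\alpha)<1/2$. Since $\|M_x\|\le\|A\|+1$, the number $q(x)$ is at most the factor in \eqref{eq:rate2}, and \eqref{eq:theta2} says that this factor is less than $1$. Now apply Theorem~\ref{th:one}.
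\end{proof}

Both theorems are now proved, and what follows is not needed for them.

The bound in \eqref{eq:theta2} equals $(1-3\alpha)/(\cond(A)+3\alpha)$, where $\cond(A)=\|A\|\|A^{-1}\|$, so it demands nearly exact solves when $A$ is ill conditioned. On the basis of their experiments, the authors of \cite{BFP} suggest that their sufficient condition for convergence can be relaxed. Applying Lemma~\ref{le:sign} at an approximate zero of the model, instead of the exact one, removes the condition number.

\begin{proposition}\label{pr:tol}
Suppose that every $M_x$ is invertible, that $\mu:=\max_x\|M_x^{-1}\|<1/2$, and that
\[
0\le\theta<\frac{1-2\mu}{1+2\mu}.
\]
Then $\rho:=\theta+2\mu(1+\theta)<1$, and every sequence satisfying \eqref{eq:test} obeys
\[
\|F(x_{k+1})\|\le\rho\,\|F(x_k)\|,\qquad
\|x_k-x_*\|\le\frac{\mu}{1-2\mu}\,\rho^k\,\|F(x_0)\|,\qquad k=0,1,\ldots.
\]
The hypotheses hold, in particular, if $\alpha=\|A^{-1}\|<1/3$ and $0\le\theta<(1-3\alpha)/(1+\alpha)$.
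\end{proposition}

\begin{proof}
The condition on $\theta$ is a rearrangement of $\rho<1$. Write $x=x_k$ and $y=x_{k+1}$. Since $y-x=M_x^{-1}[L_x(y)-F(x)]$, the test \eqref{eq:test} gives $\|y-x\|\le\mu(1+\theta)\|F(x)\|$. By Lemma~\ref{le:sign},
\[
\|F(y)\|\le\|L_x(y)\|+2\|y-x\|\le\rho\,\|F(x)\|.
\]
Likewise $x-x_*=M_x^{-1}[F(x)-L_x(x_*)]$, so the lemma gives $\|x-x_*\|\le\mu\|F(x)\|+2\mu\|x-x_*\|$. Together with $\|F(x_k)\|\le\rho^k\|F(x_0)\|$, this is the second estimate. The last claim follows from the bound $\mu\le\alpha/(1-\alpha)$ in the proof of Theorem~\ref{th:two}.
\end{proof}

\begin{remark}
Since $\|M_x^{-1}\|\|M_x\|\ge1$, every $\theta$ allowed by \eqref{eq:theta1} is allowed by Proposition~\ref{pr:tol}. If $\alpha=1/4$ and $\cond(A)=10^5$, then \eqref{eq:theta2} forces $\theta<2.5\times10^{-6}$, whereas the proposition accepts every $\theta<1/5$. In this larger range it gives $Q$-linear convergence of the residuals, but only $R$-linear convergence of the iterates.
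\end{remark}

We end by showing that the assumption on the norm cannot simply be dropped.

\begin{example}\label{ex:norm}
On $\R^2$ take the non-monotone norm $\|v\|=\max\{3|v^1+v^2|,\,|v^1-v^2|\}$. From $\|v\|_1\le\|v\|\le3\|v\|_1$ we get $\|D(x)\|\le3$. Let $A=6\,{\rm Id}$ and $b=(5,-7)$, so that $x_*=(1,-1)$. Then $\|A^{-1}\|=1/6$, and $\|M_xv\|\ge3\|v\|$ gives $\|M_x^{-1}\|\le1/3$. With $\theta=0$, all the other hypotheses of both theorems therefore hold. From $x_0=0$ we obtain $x_1=(5/6,-7/6)$, and
\[
\|x_0-x_*\|=2,\qquad\|x_1-x_*\|=1.
\]
However, \eqref{eq:rate1} and \eqref{eq:rate2} would bound $\|x_1-x_*\|$ by $2/3$ and $4/5$, respectively.
\end{example}

\section{Final Remarks}\label{sec:final}

The proof of Theorem~\ref{th:one} uses only two features of the AVE: it has finitely many Newton models, and they satisfy Lemma~\ref{le:sign}. These give existence, uniqueness and the rate of \cite{BFP}, as well as a tolerance free of the condition number. We do not claim that the tolerance in Proposition~\ref{pr:tol} is optimal, and we have not tested it numerically. It would be interesting to see how it affects the ill-conditioned experiments of \cite{BFP}, in which the inexact method was run with $\theta$ of order $10^{-6}$ and was slower than the exact one.

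\end{document}
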